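# Logarithmic mixing time of a noisy network of neurons with asymmetric Gaussian interactions, at every gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $N$ Hopfield neurons in discrete time, with i.i.d. centered Gaussian synaptic weights, additive Gaussian noise and an odd sigmoid that is concave on $\mathbb R_+$, such as $\tanh$. Fix any variance of the weights and any positive noise level. We prove that, with probability exponentially close to one with respect to the weights, the law of the network at time $t$ is within $C\sqrt N e^{-ct}$ of equilibrium in total variation, for every initial condition. The constants do not depend on $N$, and the mixing time has exact order $\log N$. Such a network therefore has no metastable states, even in its chaotic regime. We also prove that the empirical measure approaches its mean field value in a time independent of $N$, even if the initial condition is chosen knowing the weights. The method combines resampling of the weights with entropy estimates.

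*AMS Subject Classification (2020):* 60J05, 60K35, 60B20, 82C32, 82C44, 92B20.

## 1 Introduction

We consider the long time behavior of a large network of Hopfield neurons [Ho] with independent random weights. Crisanti and Sompolinsky [CS] argued that asymmetry of the interactions destroys the spin glass phase at every positive temperature. Sompolinsky, Crisanti and Sommers [SCS] found that the network becomes chaotic at large gain, and Molgedey, Schuchhardt and Schuster [MSS] located this transition for the noisy network in discrete time. These predictions come from the thermodynamic limit, in which $N$ tends to infinity before time does.

That limit was established by Ben Arous and Guionnet [BG] for Langevin spins and by Moynot and Samuelides [MS] for neurons in discrete time. Faugeras, Soret and Tanré [FST] computed it for linear interactions and non-Gaussian weights. They also pointed out an obstacle: their argument cannot be restarted at a positive time, because the state then depends on the weights. Later work gives universality and rates of convergence [DLZ, AH, To], again on bounded time intervals and for initial conditions independent of the weights.

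Such theorems cannot exclude traps that typical initial conditions fail to find. For symmetric interactions, traps exist. Mean field spin glasses mix rapidly at high temperature [EKZ], but can take exponentially long at low temperature [BJ, Se]. For asymmetric networks, the usual way to treat all initial conditions is to make the one step map a contraction. This requires a gain below $1/2$ (see [WG]), and no such argument can work in the chaotic regime, where two copies driven by the same noise separate.

Our main result, Theorem 4.1, is that the noisy network mixes in time of order $\log N$, with a spectral gap independent of $N$, at every gain and every positive noise level. To our knowledge, no subexponential bound was known in the chaotic regime. The theorem is proved for discrete time, Gaussian weights and the odd sigmoids of (H1). In these respects our model is narrower than several of those above.

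The proof rests on three observations.

1. An initial condition carries $O(N)$ bits of information about the weights. This amounts to a perturbation of bounded Hilbert–Schmidt norm, which affects the mean of the potentials but hardly affects their fluctuations.
2. After a bounded time, an arbitrary perturbation of the state acts on the future like a random isotropic one, up to a remainder of half its size.
3. The noise is a random isotropic perturbation, and the state can retain only $O(N)$ bits about all the past noise. Hence such perturbations are forgotten.

Several ingredients are borrowed. We use Gaussian conditioning as in Bolthausen [Bo], and the quenched mean field equations of Mézard and Sakellariou [MSa]. Continuity of entropy is due to Polyanskiy and Wu [PW], and summing entropy increments is familiar from random walks [BDKY]. The passage from contraction to concentration follows Ollivier [Ol], and our induction resembles the localization schemes of Chen and Eldan [CE]. Step 2 in the proof of Proposition 3.2 is related to "bits-back" coding [HvC] and to the counting of equilibria in [WT]. The last coupling is of Harris type [HM].

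### Plan of the paper

Section 2 defines the model. Section 3 proves the mean field limit from arbitrary initial conditions (Theorem 3.1). Section 4 proves the mixing result (Theorem 4.1). Both rely on the resampling Lemmas 3.3 and 3.4.

## 2 Network model

The membrane potentials evolve according to
$$V^i(t+1)=\frac1{\sqrt N}\sum_{j=1}^NJ_{ij}\,\varphi(V^j(t))+\gamma\,\xi^i_{t+1},\qquad 1\le i\le N,\quad t\in\mathbb N. \tag{2.1}$$
We make the following hypotheses.

**(H1)** The function $\varphi$ is odd, bounded, Lipschitz, nondecreasing, concave on $\mathbb R_+$ and not identically zero.

**(H2)** The $J_{ij}$ are i.i.d. $\mathcal N(0,\sigma^2)$. The $\xi^i_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $J$. Both $\sigma$ and $\gamma$ are positive.

Put $x_t=V(t)/\gamma$, $X=J/(\sigma\sqrt N)$ and $f(x)=\sigma\varphi(\gamma x)/\gamma$. With functions acting coordinatewise, (2.1) becomes
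$$x_{t+1}=Xf(x_t)+\xi_{t+1}. \tag{2.2}$$
Given $X$, this is a Markov chain. We write $P$ for its kernel, $P^tx$ for the law of $x_t$ started from $x$, and $\mathbb E_x$ for expectation over the noise. Since $f$ is bounded, Doeblin's condition gives a unique invariant law $\pi$.

**Notation.** Let $b=\sup|f|$, and let $L\ge1$ be a Lipschitz constant of $f$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For vectors, $|x|=\|x\|/\sqrt N$, and $\langle x\rangle$ is the average of the coordinates. The letter $Z$ denotes a standard Gaussian variable or vector.

The law of an $N\times n$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries is $\Gamma_n$, and $\Gamma=\Gamma_N$. We denote relative entropy, mutual information and differential entropy by $\mathrm{KL}$, $I$ and $\mathrm{Ent}$. Wasserstein distances $W_p$ refer to the Euclidean norm.

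A property of $X$ holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cN}$ for large $N$. Here $c>0$ may depend on the parameters fixed beforehand. Constants never depend on $N$.

We use the following classical facts.

- **Concentration and isoperimetry** [Le]. An $\ell$-Lipschitz function $\psi$ satisfies $\mathbb Ee^{\lambda(\psi(Z)-\mathbb E\psi(Z))}\le e^{\lambda^2\ell^2/2}$. If a set has standard Gaussian measure at least $\mathbb P(Z_1\le a)$, its $u$-neighborhood has measure at least $\mathbb P(Z_1\le a+u)$.
- **Talagrand's inequality** [Ta]. $W_2(\mu,\Gamma_n)^2\le\frac2N\mathrm{KL}(\mu|\Gamma_n)$.
- **Pisier's inequality** [Pi]. For $\Phi$ vector valued and locally Lipschitz, $p\ge1$, and $Y,Y'$ independent with law $\Gamma$, we have $\mathbb E\|\Phi(Y)-\mathbb E\Phi(Y)\|^p\le2^p\,\mathbb E\|D\Phi(Y)[Y']\|^p$.
- **Norms** [BY]. For fixed $l$, $\limsup_N\|X^l\|\le l+1$ almost surely. By concentration, $\|X^l\|\le l+2$ w.o.p., and $\|X\|$ has bounded moments.

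Statements that hold w.o.p. always include the event $\Omega=\{\|X\|\le3\}$. On $\Omega$, two chains with the same noise satisfy $\|x_t-x_t'\|\le(3L)^t\|x_0-x'_0\|$. Moreover $x_t$ is a $C^t$-Lipschitz function of the noise, so its Lipschitz functions concentrate at scale $C^t$.

## 3 Convergence of the particle system from arbitrary initial conditions

### 3.1 Mean field limit

Define
$$F(m,v)=\mathbb Ef(m+\sqrt vZ),\qquad S(m,v)=\operatorname{Var}f(m+\sqrt vZ).$$
These functions are Lipschitz in $(m,\sqrt v)$, and smooth with bounded derivatives for $v\ge1$. In the variable $m$, $F$ is odd and $S$ is even.

By (H1), $\mathcal V(v)=1+S(0,v)$ is nondecreasing and $S(0,v)/v$ is nonincreasing. So $\mathcal V$ has a unique fixed point $v_*>1$, which attracts $[1,1+b^2]$ uniformly. Also $\chi'=\mathcal V'(v_*)$ belongs to $[0,1)$. The number $\chi=\partial_mF(0,v_*)$ belongs to $(0,1)$, because $\chi^2v_*\le S(0,v_*)=v_*-1$.

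**Theorem 3.1.** *Assume (H1) and (H2). For every $p\ge1$ and $\varepsilon>0$ there is $t_0$ such that, w.o.p.,*
$$\sup_{x\in\mathbb R^N}\ \sup_{t\ge t_0}\ \mathbb E_x\,W_1\Big(\frac1N\sum_{i=1}^N\delta_{(x^i_{t+1},\dots,x^i_{t+p})},\ \mathcal N(0,v_*)^{\otimes p}\Big)\le\varepsilon .$$

The proof uses the quenched mean field map
$$\Psi(m,v)=\big(XF(m,v),\ 1+\langle S(m,v)\rangle\big),\qquad m\in\mathbb R^N,\ v\ge0 .$$
On $\Omega$ it takes values in $\mathcal D=\{|m|\le3b\}\times[1,1+b^2]$, and it fixes $(0,v_*)$. We write $(m_t,v_t)=\Psi^t(m,v)$.

**Proposition 3.2.** *There are $C,c>0$ such that, w.o.p., for all $t\ge0$ and all $(m,v),(m',v')\in\mathcal D$,*
$$|m_t-m_t'|+|v_t-v_t'|\le Ce^{-ct}\big(|m-m'|+|v-v'|\big).$$

We need three lemmas. In the first, $X$ is not assumed Gaussian.

**Lemma 3.3.** *Let $(X,a)$ be a random pair with $\|X\|\le3$ and $\mathbb E\,\mathrm{KL}(\mathcal L(X|a)\,|\,\Gamma)\le BN$. Let $e_1,\dots,e_n$ be orthonormal, with $e_k$ a function of $(a,Xe_1,\dots,Xe_{k-1})$. Let $G$ be the matrix with columns $Xe_k$. Then:*

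*(a) $\mathrm{KL}(\mathcal L(G)|\Gamma_n)+I(G;a)\le BN$.*

*(b) There is a matrix $Y$ of law $\Gamma$, independent of $(a,G)$, with $\mathbb E\|X-Y\|_{HS}^2\le2B+10n$.*

*Proof.* Let $Q=(e_1,\dots,e_n)$. Complete it to an orthogonal matrix $(Q,Q')$ that is a function of $(a,G)$. For fixed $a$, the map $X\mapsto(G,XQ')$ preserves $\Gamma$, as one sees by conditioning on the columns one at a time. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\mathcal L(G|a)|\Gamma_n)+\mathbb E\,\mathrm{KL}(\mathcal L(XQ'|a,G)|\Gamma_{N-n})\le BN.$$
The first term is the left side of (a).

By Talagrand's inequality there is $G''$ of law $\Gamma_{N-n}$, independent of $(a,G)$, with $\mathbb E\|XQ'-G''\|_{HS}^2\le2B$. Take $G'$ of law $\Gamma_n$ independent of everything, and put $Y=G'Q^\top+G''Q'^\top$. ∎

When the $e_k$ come from vectors $z_k$ by Gram–Schmidt orthonormalization, we say that we *reveal* the $Xz_k$. If $z_k$ lies in the span of its predecessors, any new unit vector is used.

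**Conditioning on a bad event.** We shall repeatedly prove that w.o.p. no point violates some inequality. Let $\mathcal B$ be the event that one does, intersected with the w.o.p. events already obtained. Suppose that $\mathbb P(\mathcal B)\ge e^{-N}$ for infinitely many $N$. We condition on $\mathcal B$, select a violating point as a measurable function of $X$, and derive a contradiction.

For any $a$ drawn given $X$, Lemma 3.3 then applies with
$$BN=I(X;a)+\log(1/\mathbb P(\mathcal B)).$$
If $a=z(X)+Z$, then $I(X;a)\le\frac12\mathbb E\|z\|^2$. An additional component of $a$ with $M$ possible values adds at most $\log M$.

A *centered system* consists of vectors $m_s$, numbers $\gamma_s\in[0,1]$, and $2L$-Lipschitz functions $f_s$ bounded by $2b$, for $0\le s\le n$. We set
$$v_0=\gamma_0^2,\qquad\bar u_s=\mathbb Ef_s(m_s+\sqrt{v_s}Z),\qquad v_{s+1}=\gamma_{s+1}^2+\big\langle\operatorname{Var}f_s(m_s+\sqrt{v_s}Z)\big\rangle .$$
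Its path with a matrix $Y$ is
$$y^Y_0=m_0+\gamma_0\xi_0,\qquad u_s^Y=f_s(y_s^Y)-\bar u_s,\qquad y^Y_{s+1}=m_{s+1}+Yu^Y_s+\gamma_{s+1}\xi_{s+1}.$$
We shift the origin of time when convenient.

Consider one or two centered systems with the same noise and the same matrix $Y$, of law $\Gamma$ and independent of the noise. Let $\mathcal G_s$ be generated by the $\xi_j$ with $j\le s$ and by all the $Yu_j^Y$ with $j<s$. Let $\Pi_s$ be the orthogonal projection on the span of all the $u_j^Y$ with $j<s$. It is $\mathcal G_{s-1}$-measurable. Given $\mathcal G_s$, the matrix $Y(I-\Pi_s)$ has the law of $\tilde Y(I-\Pi_s)$, where $\tilde Y$ is an independent copy of $Y$.

We write $O(1)$ for a quantity whose Euclidean norm is bounded in every $L^p$, uniformly in $N$ and in the data of the systems.

**Lemma 3.4.** *Each of the systems has the following properties.*

*(a) $y_s^Y=m_s+\sqrt{v_s}Z_s+O(1)$, where $Z_s$ is standard Gaussian, $\mathcal G_s$-measurable and independent of $\mathcal G_{s-1}$.*

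*(b) $\|u^Y_s\|=\sqrt{N(v_{s+1}-\gamma_{s+1}^2)}+O(1)$. Also $\Pi u_s^Y=O(1)$ for every $\mathcal G_{s-1}$-measurable orthogonal projection $\Pi$ of rank at most $2n$.*

*(c) If $\|X\|\le3$ and $(X,Y)$ is independent of the noise, then*
$$\mathbb E\|y_s^X-y_s^Y\|\le C_n\big(\mathbb E\|X-Y\|_{HS}^2\big)^{1/2}.$$

*Proof.* Statement (a) holds at time $0$. At any time, (a) implies (b). Indeed, $f_s(m_s+\sqrt{v_s}Z_s)-\bar u_s$ is a centered Lipschitz function of $Z_s$, so its norm and its projections concentrate.

Assume (b) at time $s$, and let $p=(I-\Pi_s)u_s^Y$. Put
$$Z_{s+1}=(Yp+\gamma_{s+1}\xi_{s+1})\big/\sqrt{|p|^2+\gamma_{s+1}^2},$$
or $Z_{s+1}=\xi_{s+1}$ if the denominator vanishes. This vector is standard Gaussian given $\mathcal G_s$. By (b), the denominator equals $\sqrt{v_{s+1}}+N^{-1/2}O(1)$, and $Y\Pi_su_s^Y=O(1)$. This proves (a) at time $s+1$.

For (c), we first show by induction that
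$$\big\|\mathbb E_\xi[u_s^Y(u_s^Y)^\top]\big\|=O(1). \tag{3.1}$$
For fixed $Y$, the vector $u_s^Y$ is $C(1+\|Y\|)^s$-Lipschitz in the noise. This bounds its covariance matrix. It remains to bound its mean $\Phi(Y)=\mathbb E_\xi u_s^Y$.

By (a), $\|\mathbb E\Phi(Y)\|\le C$. For a matrix $E$, the induction hypothesis gives
$$\|D\Phi(Y)[E]\|\le C(1+\|Y\|)^s\sum_{j<s}\big(\mathbb E_\xi\|Eu_j^Y\|^2\big)^{1/2}\le\ell(Y)\|E\|_{HS},$$
with $\ell(Y)=O(1)$. Given $Y$, the vector $D\Phi(Y)[Y']\in\mathbb R^N$ is therefore centered Gaussian with covariance at most $\ell(Y)^2I/N$. Pisier's inequality yields $\Phi(Y)=O(1)$, which proves (3.1).

Finally,
$$\|y_{s+1}^X-y_{s+1}^Y\|\le6L\|y_s^X-y_s^Y\|+\|(X-Y)u_s^Y\|.$$
By (3.1) and Cauchy–Schwarz, the last term has expectation at most $C_n(\mathbb E\|X-Y\|_{HS}^2)^{1/2}$. ∎

We also apply this lemma, conditionally, to random data independent of $Y$ and of the noise.

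The third lemma shows that randomness in the mean is converted into variance. Put $\vartheta=b^2/(1+b^2)<1$.

**Lemma 3.5.** *Let $M$ be a random vector of any dimension, $\mu$ a deterministic vector, and $\beta,v\ge0$ with $\beta+v>0$. Suppose that the average over $i$ of $W_1(\mathcal L(M_i),\mathcal N(\mu_i,\beta))$ is at most $\varepsilon$. Set*
$$\beta^+=\langle\operatorname{Var}F(M,v)\rangle,\qquad v^+=1+\langle\mathbb ES(M,v)\rangle.$$
*Then*
$$\frac{\beta^+}{\beta^++v^+}\le\vartheta\,\frac\beta{\beta+v}+C\varepsilon .$$
*If $\varepsilon=0$, then $\beta^++v^+=1+\langle S(\mu,\beta+v)\rangle$.*

*Proof.* Let $\varepsilon=0$ and $s=\langle S(\mu,\beta+v)\rangle\le b^2$. The identity is the law of total variance. The Hermite expansion gives $\beta^+\le s\beta/(\beta+v)$, and $s/(1+s)\le\vartheta$. The general case follows because $F$, $F^2$ and $S$ are Lipschitz in $m$, and $v^+\ge1$. ∎

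*Proof of Proposition 3.2.* For $(m,v)\in\mathcal D$, define the randomized orbit
$$(\tilde m_k,\tilde v_k)=\Psi^k(m+\xi_0,\ v-1).$$

**Step 1: the randomization is forgotten.** We claim that there is $C$ such that, for each $k\ge1$, w.o.p.,
$$\mathbb E_{\xi_0}|\tilde m_k-m_k|^2\le C\vartheta^k\qquad\text{for all }(m,v)\in\mathcal D. \tag{3.2}$$

Condition on a bad event. At the price of an error $\vartheta^k$, replace the violating state by a point $a$ of a net of $\mathcal D$ with $e^{C_kN}$ elements. Reveal the $XF(m_j,v_j)$ for $j<k$, and take $Y$ from Lemma 3.3(b). Define
$$\beta_0=1,\qquad f_j=F(\cdot,v_j-\beta_j),\qquad\beta_{j+1}=\big\langle\operatorname{Var}f_j(m_j+\sqrt{\beta_j}Z)\big\rangle.$$
Lemma 3.5 gives $\beta_j\le\vartheta^jv_j$ and
$$v_{j+1}-\beta_{j+1}=1+\big\langle\mathbb ES(m_j+\sqrt{\beta_j}Z,\ v_j-\beta_j)\big\rangle. \tag{3.3}$$

Consider the centered system with data $m_j,f_j$, with $\gamma_0=1$ and no later noise. Its variances are the $\beta_j$, and $\bar u_j=F(m_j,v_j)$. Hence $y^X_0=m+\xi_0$ and $y^X_{j+1}=Xf_j(y_j^X)$. By Lemma 3.4, $|y_j^X-m_j-\sqrt{\beta_j}Z_j|\to0$ in probability.

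Induction on $j$, using (3.3) and the law of large numbers, now shows that
$$|\tilde m_j-y_j^X|+|\tilde v_j-(v_j-\beta_j)|\to0$$
in probability. Since $|\tilde m_k-m_k|\le6b$, we get $\mathbb E|\tilde m_k-m_k|^2\le C\vartheta^k$, with $C$ depending only on $b$. This contradicts the violation and proves (3.2).

**Step 2: recurrent states have small mean.** We claim that there is $C_1$ with the following property. If $0<\varepsilon<1$ and $\vartheta^p\le\varepsilon^2$, then w.o.p. every $(m,v)\in\mathcal D$ with $|m_p-m|\le\varepsilon$ satisfies $|m|^2\le C_1\sqrt\varepsilon$.

Suppose that the bad event has probability at least $e^{-\varepsilon N}$, and condition on it. Round $v$ to a fine finite grid and condition also on the most likely rounded value. We may thus assume that $v$ is deterministic, that $|m_p-m|\le2\varepsilon$, and that $\mathbb P(\mathcal B)\ge e^{-2\varepsilon N}$.

Take $a=m+\xi_0$ and reveal $\tilde m_{k+1}=XF(\tilde m_k,\tilde v_k)$ for $k<p$. Then
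$$\tilde m_{k+1}=\sqrt N\,G\alpha_k,\qquad\alpha_k\in\mathbb R^p,\qquad\|\alpha_k\|=|F(\tilde m_k,\tilde v_k)|\le b. \tag{3.4}$$
Let $\hat\alpha$ be $\alpha_{p-1}$ rounded to accuracy $\varepsilon$. It takes a number of values independent of $N$. By (3.2) and recurrence,
$$\mathbb E|a-\sqrt NG\hat\alpha|^2\le1+C\varepsilon.$$
The Gaussian law maximizes entropy for a given second moment, and $\mathrm{Ent}(a|X)=\frac N2\log(2\pi e)$. So for large $N$,
$$I(X;a)-I(G;a)=\mathrm{Ent}(a|G)-\mathrm{Ent}(a|X)\le C\varepsilon N.$$
Lemma 3.3(a) now gives $\mathrm{KL}(\mathcal L(G)|\Gamma_p)\le C\varepsilon N$. By Talagrand's inequality there is $G'$ of law $\Gamma_p$ with $\mathbb E\|G-G'\|_{HS}^2\le C\varepsilon$.

The empirical law of the rows of $\sqrt NG'$ converges to the standard Gaussian law of $\mathbb R^p$. Put $\beta_{k+1}=\|\alpha_k\|^2$. For all $k<p$, the empirical law of the coordinates of $\tilde m_{k+1}$ is then within $D$ of $\mathcal N(0,\beta_{k+1})$ in $W_1$. Here $D$ is a single random variable with $\mathbb ED\le C\sqrt\varepsilon$ for large $N$.

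Apply Lemma 3.5 to a uniformly chosen coordinate of $\tilde m_k$, with $\mu=0$. We have $v^+=\tilde v_{k+1}$, and $|\beta^+-\beta_{k+1}|\le CD$ since $F$ is odd. Hence the ratios $\varrho_k=\beta_k/(\beta_k+\tilde v_k)$ satisfy
$$\varrho_{k+1}\le\vartheta\varrho_k+CD.$$
It follows that $|\tilde m_p|^2\le9\beta_p\le C(\vartheta^p+D)$, and therefore $\mathbb E|m|^2\le C\sqrt\varepsilon$. No constant here depends on $p$ or $\varepsilon$, so the claim follows.

**Step 3: every orbit recurs.** We claim that, for every $\varepsilon$ and $p_0$, there is $n$ such that w.o.p. every orbit in $\mathcal D$ satisfies $|m_{s+p}-m_s|\le\varepsilon$ for some $s$ and some $p\ge p_0$ with $s+p\le n$.

Choose $k_1$ so that the right sides of (3.2), summed over $k\ge k_1$, are at most $\varepsilon^2/100$. Let $k$ and $\ell$ be large integers, and put $U_s=F(\tilde m_s,\tilde v_s)$.

By the finite Ramsey theorem there is $n$ with the following property. For every realization, one can find $\ell$ multiples $s_1<\dots<s_\ell$ of $p_0$ in $[k_1,n-k-1]$ such that, for each $j\le k$, each of the three families
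$$\big(\tilde v_{s_i+j}\big)_i,\qquad\big(|U_{s_i+j}|^2\big)_i,\qquad\big(U_{s_i+j}\cdot U_{s_{i'}+j}/N\big)_{i\ne i'}$$
is constant up to $1/\ell$.

Condition on a bad event. Round $v$ to a finite grid, so finely that the orbit moves by at most $\varepsilon/8$ up to time $n$. Take $a=(m+\xi_0,v)$ and reveal $\tilde m_1,\dots,\tilde m_n$ as in (3.4). For large $N$, Lemma 3.3 applies with $B=\frac92b^2+2$, which does not depend on $n$.

By Talagrand's inequality, (3.2) and Markov's inequality, there is a realization with the following three properties:

- $\|G-G'\|_{HS}^2\le8B$;
- the empirical law of the rows of $\sqrt NG'$ is within $1/\ell$ of the standard Gaussian law in $W_1$;
- $|\tilde m_s-m_s|\le\varepsilon/4$ for $k_1\le s\le n$.

Fix this realization, and let $\tau$ be uniform on $\{s_1,\dots,s_\ell\}$. For $j\le k$, put
$$\alpha_i^\circ=\alpha_{s_i+j}-\mathbb E_\tau\alpha_{\tau+j},\qquad\beta_{j+1}=\frac1\ell\sum_i\|\alpha_i^\circ\|^2.$$
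The Gram matrix of the $\alpha_i^\circ$ is $\beta_{j+1}I$ up to entries of size $C/\ell$. Its operator norm is thus bounded, and
$$\frac1\ell\sum_i\|(G-G')\alpha_i^\circ\|^2\le CB/\ell. \tag{3.5}$$

Let $g$ be standard Gaussian in $\mathbb R^n$. By the same Gram bound, the average over $i$ of a 1-Lipschitz function of $g\cdot\alpha_i^\circ$ has variance at most $C/\ell$. Hence the expected $W_1$ distance between the empirical law of $(g\cdot\alpha_i^\circ)_i$ and $\mathcal N(0,\beta_{j+1})$ tends to zero as $\ell\to\infty$, uniformly in $n$ and in the $\alpha_i^\circ$. This distance is a $2b$-Lipschitz function of $g$. So its average over the rows of $\sqrt NG'$ tends to zero as well.

Together with (3.5), this shows that $M=\tilde m_{\tau+j+1}$ satisfies the hypothesis of Lemma 3.5, with $\mu=\mathbb E_\tau M$, $\beta=\beta_{j+1}$ and an error $\varepsilon_\ell$ that tends to zero as $\ell\to\infty$. The ratios $\varrho_j=\beta_j/(\beta_j+\tilde v_{s_1+j})$ therefore satisfy
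$$\varrho_{j+1}\le\vartheta\varrho_j+C(\varepsilon_\ell+1/\ell).$$
So $\beta_k$ is as small as we wish if $k$ and $\ell$ are large. Since $\mathbb E_\tau|\tilde m_{\tau+k}-\mathbb E_\tau\tilde m_{\tau+k}|^2\le9\beta_k$, two of the vectors $\tilde m_{s_i+k}$ are within $\varepsilon/4$ of each other. The original orbit then recurs, a contradiction.

**Step 4: contraction near the fixed point.** Use the coordinates $(m,\sqrt Nv)$, and suppose that $|m|+|v-v_*|\le\delta$. The functions $\partial_vF$ and $\partial_mS$ are odd in $m$. Hence, up to $C\sqrt\delta$ in operator norm, the Jacobian of $\Psi$ is block diagonal with blocks $X(\chi I+E)$ and $\chi'$. Here $E$ is diagonal, $\|E\|\le2L$, and $E$ is supported on the at most $\delta N$ sites where $|m_i|>\sqrt\delta$.

Fix $l\ge1$ and unit vectors $y,z$. Orthogonal invariance gives $y\cdot X^lz=(y\cdot z)\operatorname{tr}X^l/N+o(1)=o(1)$ in probability, uniformly in $y,z$. This quantity is Lipschitz in $X$ on $\Omega$. So, on $\Omega$, it exceeds any fixed $\eta$ in absolute value with exponentially small probability.

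The unit vectors supported on at most $\delta N$ sites have nets of size $e^{\psi(\delta)N}$, where $\psi(\delta)\to0$ as $\delta\to0$. Consequently, for small $\delta$, w.o.p. $\|EX^lE'\|\le C\eta$ for all matrices $E,E'$ as above.

Expand a product of $k$ factors $X(\chi I+E_j)$. The terms with at most one $E_j$ have total norm at most $Ck^3\chi^{k-1}$, because $\|X^l\|\le l+2$. The other terms contribute at most $C_k\eta$. Choose $k$, then $\eta$, then $\delta$. We obtain that, w.o.p., $\Psi^k$ is a $\frac12$-contraction of a ball of fixed radius around $(0,v_*)$, for the distance $|m-m'|+|v-v'|$.

By Steps 2 and 3, every orbit makes $|m_s|$ as small as we wish within a bounded time. Since $\Psi(0,v)=(0,\mathcal V(v))$, it enters that ball a bounded time later. As $\Psi$ is uniformly Lipschitz on $\mathcal D$, the proposition follows. ∎

*Proof of Theorem 3.1.* By the Markov property it suffices to treat one large time $t$. Condition on a bad event, with violating initial condition $x$. Take $a=x_1=Xf(x)+\xi_1$, so that $B$ is bounded. Reveal the orbit
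$$(m_s,v_s)=\Psi^{s-2}(Xf(x_1),1),\qquad s\ge2, \tag{3.6}$$
up to the final time, and take $Y$ from Lemma 3.3(b).

The centered system started at time $2$ with these $m_s$, with $f_s=f$ and with $\gamma_s=1$, satisfies $y_s^X=x_s$. By Lemma 3.4,
$$\mathbb E\|x_s-m_s-\sqrt{v_s}Z_s\|\le C_s,$$
where the $Z_s$ are independent standard Gaussian vectors. By Proposition 3.2, $|m_s|+|v_s-v_*|\le Ce^{-cs}$. The law of large numbers gives the required bound in expectation, which is a contradiction. ∎

## 4 Convergence of the particle system to equilibrium

### 4.1 Mixing time

Let $d_N(t)=\sup_x\|P^tx-\pi\|_{TV}$ and $t_{\rm mix}=\min\{t:d_N(t)\le1/4\}$.

**Theorem 4.1.** *Assume (H1) and (H2). There are $c,C>0$, depending only on $\varphi,\sigma,\gamma$, such that the following hold.*

*(i) For large $N$, with probability at least $1-e^{-cN}$ with respect to the weights,*
$$d_N(t)\le C\sqrt N\,e^{-ct}\qquad\text{for all }t\ge0.$$

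*(ii) With probability tending to one, $c\log N\le t_{\rm mix}\le C\log N$.*

The proof requires two lemmas. The first concerns the entropies
$$H_j(x)=\tfrac1N\,\mathrm{Ent}(P^jx),\qquad j\ge1.$$
On $\Omega$ they lie between $\frac12\log(2\pi e)$ and $\frac12\log(2\pi e(1+9b^2))$.

If $h,h'$ are random vectors with $|h|,|h'|\le3b$, independent of a standard Gaussian vector $\xi$, then
$$|\mathrm{Ent}(h+\xi)-\mathrm{Ent}(h'+\xi)|\le CN\,\mathbb E|h-h'|. \tag{4.1}$$
Indeed, the density $q$ of $h+\xi$ satisfies $\|\nabla\log q(y)\|\le3b\sqrt N+\|y\|$, and $\mathrm{Ent}(h'+\xi)\le-\mathbb E\log q(h'+\xi)$. In particular $H_j$ is $C_j$-Lipschitz for the norm $|\cdot|$.

**Lemma 4.2.** *For every $n$ and $\delta>0$ there are $t_0$ and deterministic numbers $\eta_1,\dots,\eta_n\in\delta\mathbb Z$, the latter possibly depending on $N$, such that w.o.p.*
$$|\mathbb E_xH_j(x_t)-\eta_j|\le\delta\qquad\text{for all }x\in\mathbb R^N,\ t\ge t_0,\ j\le n.$$

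*Proof.* Let $\eta_j^0$ be the expectation of $H_j(\sqrt{v_*}Z)$, with $X$ of law $\Gamma$ and independent of $Z$. It suffices to prove the bound with $\eta_j^0$ and $\delta/2$ at one time $t$, and then to round. Treat upward and downward violations separately. Condition on a bad event, and use the centered system of (3.6).

Put $Y'=Y(I-\Pi_t)+\tilde Y\Pi_t$, where $\tilde Y$ is an independent copy of $Y$. Then $Y'$ has law $\Gamma$ and is independent of $Z_t$. Define
$$z_0=\sqrt{v_*}Z_t,\qquad z_{s+1}=Y'f(z_s)+\xi_{t+s+1}.$$
For $s\ge t$, Lemma 3.4(b) gives $(Y-Y')u_s^Y=O(1)$. Also $|m_s|+|\bar u_s|+|v_s-v_*|\le Ce^{-ct}$ by Proposition 3.2. With Lemma 3.4(a) and (c), this yields
$$\mathbb E|x_{t+s}-z_s|\le C_ne^{-ct}+o(1),\qquad s\le n.$$

Condition on everything except the noise after time $t$, and apply (4.1). The event $\|Y'\|>3$ contributes $o(1)$. We obtain $|\mathbb EH_j(x_t)-\eta_j^0|\le C_ne^{-ct}+o(1)$, a contradiction for large $t$. ∎

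The second lemma compares arbitrary perturbations with isotropic ones. Let $\nu_T(h)$ be the law of the chain at time $T$ when started from $h+\xi$, with $\xi$ standard Gaussian. Thus $\nu_T(Xf(z))=P^{T+1}z$. Let $w$ be an independent $\mathcal N(0,I/N)$ vector, and put
$$\Delta_T(z,r)=\sup_{\|z'-z\|\le r}W_1(P^Tz,P^Tz'),$$
$$R_T(z,r)=\sup_{0\le\rho\le r}\mathbb E_w\,W_1\big(\nu_T(Xf(z)),\ \nu_T(Xf(z)+\rho w)\big).$$
Note that $r$ is a Euclidean distance, and that it stays fixed as $N\to\infty$.

**Lemma 4.3.** *There are an integer $t\ge3$ and a constant $\Lambda$ with the following property. For each $T\ge1$ there is $C_T$ such that, for each $r\ge2$, w.o.p., for all $x$,*
$$\Delta_{t+T}(x,r)\le\mathbb E_x\sup_{\|z-x_t\|\le\Lambda r}\Delta_T(z,r/2)+\mathbb E_xR_T(x_{t-1},\Lambda r)+C_T\sqrt{\log r}.$$

*Proof.* Condition on a bad event, with violating pair $x,x'$ such that $\|x-x'\|\le r$.

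**Step 1: removing the change of mean and variance.** Choose $d$ within distance $1$ of $X(f(x')-f(x))$, in a 1-net of the Euclidean ball of radius $3Lr$. Run a second chain from $x_1'=x_1+d$ with the same noise. Its law at time $t+T$ is within $C_T$ of $P^{t+T}x'$ in $W_1$.

Take $a=(x_1,d)$, for which $B\le C\log r$. Reveal the orbits (3.6) of $x_1$ and $x_1'$, denoted $(m_s,v_s)$ and $(m'_s,v'_s)$. Lemma 3.3 provides $Y$ with $\mathbb E\|X-Y\|_{HS}^2\le C_T\log r$. By Proposition 3.2,
$$\|m_s-m_s'\|+\sqrt N|v_s-v_s'|\le Ce^{-cs}r. \tag{4.2}$$
For large $t$, both $v_t$ and $v_t'$ are close to $v_*>1$. Then $g=\sqrt{(v_t-1)/(v_t'-1)}$ satisfies $g\le2$ and $|g-1|\le Ce^{-ct}r/\sqrt N$.

Let $y$ be the centered system of $x_1$. Define a second system $\hat y$, with unit noise, as follows:

- its means are $m_s'$ for $s<t$, and $m_s$ for $s\ge t$;
- its functions are $f$, except that $f_{t-1}=gf$.

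By the choice of $g$, the two systems have the same means, variances and centerings from time $t$ on. With the matrix $X$, we have $\hat y_s^X=x'_s$ for $s<t$, and $\hat y^X$ follows (2.2) after time $t$. Moreover
$$\|\hat y_t^X-x_t'\|\le\|m_t-m_t'\|+6b\sqrt N|g-1|\le r/2,$$
provided $t$ is large enough. This fixes $t$, independently of $T$ and $r$.

Let $h^Y=m_t+Yu_{t-1}^Y$ and $\hat h^Y=m_t+Y\hat u_{t-1}^Y$. Let $\nu^Y(h)$ be the law of the common continuation of the two systems at time $t+T$, with matrix $Y$, started from $h+\xi_t$ at time $t$. Thus $\nu^X=\nu_T$ and $h^X=Xf(x_{t-1})$.

We have $\|x_t'-x_t\|\le(3L)^tr$. By the triangle inequality and convexity of $W_1$, it remains to prove
$$\mathbb EW_1\big(\nu^X(h^X),\nu^X(\hat h^X)\big)\le\mathbb ER_T(x_{t-1},\Lambda r)+C_T\sqrt{\log r}. \tag{4.3}$$
By Lemma 3.4(c), we may replace $X$ by $Y$ on the left, at a cost $C_T\sqrt{\log r}$.

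**Step 2: the remaining perturbation is a new direction.** We have $\hat h^Y-h^Y=Y\zeta$, where $\zeta=\hat u^Y_{t-1}-u^Y_{t-1}$. By (4.2), $\|\zeta\|\le C(1+\|Y\|)^tr$, with $C$ independent of $T$. Choose $\Lambda\ge(3L)^t$ so that $\|\zeta\|\le\Lambda r$ when $\|Y\|\le3$.

By Lemma 3.4(b), $\Pi_{t-1}\zeta=O(1)$, and both
$$p=(I-\Pi_{t-1})u^Y_{t-1},\qquad\hat p=(I-\Pi_{t-1})\hat u^Y_{t-1}$$
have norm $\sqrt{N(v_t-1)}+O(1)$. The component of $\hat p-p$ along $p$ is
$$\frac{\|\hat p\|^2-\|p\|^2-\|\hat p-p\|^2}{2\|p\|}.$$
This is $O(1)$, uniformly in $r$ once $N$ is large in terms of $r$. On the event that $\|p\|<\frac12\sqrt{N(v_t-1)}$, whose probability tends to zero, we simply bound it by $\|\zeta\|$.

Hence $\zeta=\rho e+O(1)$, where $0\le\rho\le\|\zeta\|$ and $e$ is a unit vector orthogonal to $u^Y_{t-1}$ and to the range of $\Pi_{t-1}$. Both $\rho$ and $e$ are $\mathcal G_{t-1}$-measurable.

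**Step 3: resampling this direction.** Put
$$w'=Ye,\qquad Y'=Y+(w-Ye)e^\top.$$
Given $\mathcal G_{t-1}$, the vector $Ye$ is $\mathcal N(0,I/N)$ and independent of $Y(I-ee^\top)$. So $(Y',w',h^Y,\rho)$ has the same law as $(Y,w,h^Y,\rho)$, conditionally on the data of the systems.

For $s\ge t$, Lemma 3.4(b) gives $e\cdot u^Y_s=O(1)$ and $e\cdot\hat u^Y_s=O(1)$. Replacing $Y$ by $Y'$ after time $t$ therefore moves both paths by $O(1)$. Since $\hat h^Y=h^Y+\rho w'+O(1)$, we get
$$\begin{aligned}\mathbb EW_1\big(\nu^Y(h^Y),\nu^Y(\hat h^Y)\big)&\le\mathbb EW_1\big(\nu^{Y'}(h^Y),\nu^{Y'}(h^Y+\rho w')\big)+C_T\\&=\mathbb EW_1\big(\nu^{Y}(h^Y),\nu^{Y}(h^Y+\rho w)\big)+C_T.\end{aligned}$$

**Step 4: returning to $X$.** The vector $(\xi_t+\rho w)/\sqrt{1+\rho^2/N}$ is standard Gaussian and independent of $X$, $Y$, the data and the earlier noise. It differs from $\xi_t+\rho w$ by $o(1)$ in Euclidean norm. So Lemma 3.4(c) also applies to the perturbed path.

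We may therefore replace $(\nu^Y,h^Y)$ by $(\nu^X,h^X)$ in the last expression, at a cost $C_T\sqrt{\log r}$. The vector $w$ is independent of $(X,x_{t-1},\rho)$, and the event $\|Y\|>3$ contributes $o(1)$. This proves (4.3). ∎

*Proof of Theorem 4.1(i).* Let $t$ and $\Lambda$ be as in Lemma 4.3. Let $n>t$ be an integer to be chosen, and apply Lemma 4.2 with $\delta=n^{-2}$. The vector $(\eta_j)_{j\le n}$ takes finitely many values as $N$ varies. Treating separately the corresponding classes of $N$, we may assume that it is constant.

**Step 1: typical states.** For $0\le T\le n$, let $\mathcal A_T$ be the set of $x$ such that
$$|\mathbb E_xH_j(x_s)-\eta_j|\le(n+2-T)\delta\qquad\text{whenever }s\ge0,\ j\ge1,\ s+j\le T.$$
The functions involved are Lipschitz for $|\cdot|$. Gaussian concentration and the Markov property give two facts. Each holds with probability at least $1-e^{-cN}$ over the noise, uniformly in the starting point.

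- From any $x$, and for any given $s\ge t_0$, the state $x_s$ belongs to $\mathcal A_n$. This set is contained in every $\mathcal A_T$.
- From $x\in\mathcal A_T$, and for $1\le s\le T$, the Euclidean ball of radius $N^{1/4}$ around $x_s$ lies in $\mathcal A_{T-s}$.

For $1\le T<n$, put $\iota_T=\eta_{T+1}-\eta_T+5/n$. For the chain started from $z\in\mathcal A_{T+1}$,
$$I(\xi_1;x_{T+1})=N\big(H_{T+1}(z)-\mathbb E_zH_T(x_1)\big)\le N(\iota_T-1/n). \tag{4.4}$$
Hence $\iota_T>0$. The sum of the $\iota_T$ telescopes, so
$$\sum_{T<n}\iota_T\le C_0, \tag{4.5}$$
with $C_0$ independent of $n$.

**Step 2: an induction.** Define $\kappa_T=(3L)^T$ for $T\le t$, and
$$K_T=\sum_{j=0}^T\kappa_j^2,\qquad\kappa_{t+T}=\tfrac12\kappa_T+2\Lambda\sqrt{\iota_TK_T}+\tfrac1n\qquad(1\le T\le n-t).$$
We prove that for each $T\le n$ there is $A$ such that, for every $r>0$, w.o.p.,
$$\sup_{x\in\mathcal A_T}\Delta_T(x,r)\le\kappa_Tr+A. \tag{4.6}$$
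This is clear for $T\le t$. Assume it at all times up to $T\ge1$. We prove it at time $t+T$, and may take $r\ge2$. Below, $A$ changes from line to line but never depends on $r$ or $\lambda$.

We first establish a concentration bound. Let $\psi$ be 1-Lipschitz, $j\le T$ and $z\in\mathcal A_{j+1}$. The increment
$$D=P^j\psi(x_1)-P^{j+1}\psi(z)$$
is a centered $(3L)^j$-Lipschitz function of $\xi_1$, so its median is at most $A$. The event $\{D\le A,\ x_1\in\mathcal A_j\}$ has probability at least $1/3$. By isoperimetry and (4.6), for each fixed integer $u\ge1$,
$$\mathbb P(D>\kappa_ju+A)\le\mathbb P(Z>u-1).$$

Fix $\lambda>0$, and use this for all $u$ up to a large $u_0(\lambda)$. Bound the remaining tail by Cauchy–Schwarz and the global Lipschitz constant. We obtain
$$\mathbb E_ze^{\lambda D}\le3e^{\lambda^2\kappa_j^2/2+A\lambda}.$$

Now start from $z\in\mathcal A_{T+1}$ and multiply these bounds along the martingale $P^{T+1-s}\psi(x_s)$. The event that some $x_s$ lies outside $\mathcal A_{T+1-s}$ contributes $o(1)$, again by Cauchy–Schwarz. Thus
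$$\log\mathbb E_ze^{\lambda(\psi(x_{T+1})-P^{T+1}\psi(z))}\le\tfrac12\lambda^2K_T+A(1+\lambda).$$
By the variational formula for relative entropy, every probability measure $\mu$ satisfies
$$W_1(\mu,P^{T+1}z)\le\frac{\mathrm{KL}(\mu|P^{T+1}z)+A}\lambda+\frac{\lambda K_T}2+A. \tag{4.7}$$

Next let $0<\rho\le\Lambda r$. Write $\xi_1$ as the sum of $\ell=\lfloor N/\rho^2\rfloor$ independent copies $w_1,\dots,w_\ell$ of $\rho w$ and an independent Gaussian remainder. Independence and symmetry give $\ell\,I(w_1;x_{T+1})\le I(\xi_1;x_{T+1})$. By (4.4), for large $N$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(x_{T+1}|w_1)\,\big|\,P^{T+1}z\big)\le2\iota_T\rho^2.$$
The law $\mathcal L(x_{T+1}|w_1)$ is within $(3L)^T\rho^2/\sqrt N$ of $\nu_T(Xf(z)+w_1)$ in $W_1$. Indeed, the two differ only by a factor $1-\rho^2/N$ in the variance of the first noise.

Apply (4.7) with $\lambda=2\Lambda r\sqrt{\iota_T/K_T}$. We obtain
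$$R_T(z,\Lambda r)\le2\Lambda r\sqrt{\iota_TK_T}+A,\qquad z\in\mathcal A_{T+1}.$$

Finally let $x\in\mathcal A_{t+T}$. Outside an event of exponentially small probability, $x_{t-1}\in\mathcal A_{T+1}$ and the ball of radius $\Lambda r$ around $x_t$ lies in $\mathcal A_T$. Lemma 4.3 gives
$$\Delta_{t+T}(x,r)\le\big(\tfrac12\kappa_T+2\Lambda\sqrt{\iota_TK_T}\big)r+C_T\sqrt{\log r}+A.$$
Since $C_T\sqrt{\log r}\le r/n+A$, this proves (4.6) at time $t+T$.

**Step 3: some $\kappa_T$ is small.** We have
$$\kappa_{t+T}^2\le\tfrac12\kappa_T^2+16\Lambda^2\iota_TK_T+4/n^2.$$
Sum over $T$ and use that $K_T$ is increasing. For every $j\le n$,
$$K_j\le2K_t+8+32\Lambda^2\sum_{1\le T<j}\iota_TK_T.$$
By Gronwall's lemma and (4.5),
$$K_n\le K_*:=(2K_t+8)\,e^{32\Lambda^2C_0}.$$
This bound does not depend on $n$. Choose $n>64K_*$. Then some $T\in[1,n]$ has $\kappa_T\le1/8$. So there is $r_0$ such that, for each fixed $r\ge r_0$, w.o.p.,
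$$\Delta_T(x,r)\le r/4\qquad\text{for all }x\in\mathcal A_T. \tag{4.8}$$

**Step 4: contraction from all states.** Choose $k$ with $2^{-k}(3L)^{t_0}\le1/4$, and put $T_*=t_0+kT$. Fix $r\ge4r_0$, and let $\|x-x'\|\le r$.

Run the two chains with the same noise up to time $t_0$. Their distance is then at most $2^kr/4$. On each of the next $k$ blocks of length $T$, use an optimal $W_1$ coupling. At the start of each block, the first chain is in $\mathcal A_T$ with probability $1-o(1)$. By (4.8) and Markov's inequality, each block halves the current bound on the distance with conditional probability at least $1/2$. Therefore
$$\mathbb P\big(\|x_{T_*}-x'_{T_*}\|\le r/4\big)\ge2^{-k-1}.$$

For 1-Lipschitz $\psi$, the variables $\psi(x_{T_*})$ and $\psi(x'_{T_*})$ have variances bounded independently of $N$ and $r$. By Chebyshev's inequality, on a part of the preceding event that has positive probability, both are within a constant of their means. Hence
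$$W_1(P^{T_*}x,P^{T_*}x')\le r/4+C,$$
with $C$ independent of $r$. Take $r\ge4C$, and cut an arbitrary segment into pieces of length at most $r$. We obtain, w.o.p.,
$$W_1(P^{T_*}x,P^{T_*}x')\le\tfrac12\|x-x'\|+A_*\qquad\text{for all }x,x'\in\mathbb R^N, \tag{4.9}$$
where $A_*=r/2$.

**Step 5: total variation.** Consider the metric
$$\mathsf d(x,x')=(\mathsf K+\|x-x'\|)\,\mathbf 1_{x\ne x'}.$$
If $\|x-x'\|\ge4A_*$, then (4.9) provides a coupling that contracts $\mathsf d$ in expectation by the factor $(\mathsf K+3A_*)/(\mathsf K+4A_*)$.

If $\|x-x'\|<4A_*$, the two Gaussian laws $Px$ and $Px'$ have means at distance at most $12LA_*$. Their maximal reflection coupling succeeds with probability at least some $p>0$ independent of $N$. Its expected distance equals the distance between the means. Continuing with the same noise, we get
$$\mathbb E\,\mathsf d(x_{T_*},x'_{T_*})\le(1-p)\mathsf K+4A_*(3L)^{T_*}\le(1-p/2)\mathsf K$$
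for large $\mathsf K$.

Thus $P^{T_*}$ contracts the Wasserstein distance associated with $\mathsf d$, by a factor smaller than one and independent of $N$. This distance dominates $\mathsf K$ times the total variation distance. After one step with common noise, any two chains satisfy $\mathsf d\le\mathsf K+6b\sqrt N$. Statement (i) follows. ∎

*Proof of Theorem 4.1(ii).* The upper bound follows from (i). For the lower bound, start two chains from $x=(1,\dots,1)$ with independent noises. Collect them in an $N\times2$ matrix $\mathbf x_s$. The rows of $\mathbf x_1$ are i.i.d. $\mathcal N(0,\Sigma_1)$, where $\Sigma_1=I+f(1)^2\mathbf 1\mathbf 1^\top$. Define
$$\Sigma_{s+1}=I+\mathbb E[f(z)f(z)^\top],\qquad z\sim\mathcal N(0,\Sigma_s).$$
Let $\chi_0=\min_{1\le v\le1+b^2}\partial_mF(0,v)$, which is positive. The Hermite expansion gives $(\Sigma_{s+1})_{12}\ge\chi_0^{2s}f(1)^2$.

We condition on the past as in Lemma 3.4(a), now keeping track of the dependence on $s$. Suppose that $\mathbf x_s=\mathbf Z_s\Sigma_s^{1/2}+\mathbf e_s$, with $\mathbf Z_s$ standard Gaussian and independent of the past. The rows of $f(\mathbf Z_s\Sigma_s^{1/2})$ are i.i.d., centered and bounded. By Chebyshev's inequality, outside an event of probability $CsN^{-1/2}$:

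- the normalized Gram matrix of its columns is within $N^{-1/4}$ of its expectation;
- the projection of its columns on the at most $2s$ previously used directions has $|\cdot|$-norm at most $N^{-1/4}$.

The matrix square root is Lipschitz on matrices $\ge I$. So the same representation holds at time $s+1$, with $|\mathbf e_{s+1}|\le C(|\mathbf e_s|+N^{-1/4})$ on $\Omega$.

Let $t=\lfloor c\log N\rfloor$. With probability tending to one,
$$f(x_t)\cdot f(x_t')/N\ \ge\ \chi_0^{2t}f(1)^2-C^tN^{-1/4}.$$
Given $X\in\Omega$, the left side has mean $|\mathbb E_xf(x_t)|^2$ and variance at most $C^t/N$. For small $c$ we conclude that $\|\mathbb E_xf(x_t)\|\ge N^{3/8}$ with probability tending to one.

Let $e$ be the direction of this mean. Since $f$ is odd, $e\cdot f(x_t)$ has opposite means under $P^tx$ and $P^t(-x)$. These means have size at least $N^{3/8}$, while the variances are at most $C^t\le N^{1/4}$. So the total variation distance between the two laws tends to one, and $d_N(t)\ge\frac12-o(1)$. ∎

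### 4.2 Remarks on the long time behavior

**Remark 4.4 (Spectral gap).** By Theorem 4.1(i), w.o.p. the eigenvalue $1$ of $P$ on bounded functions is simple, and the rest of the spectrum lies in the disc of radius $e^{-c}$. Theorem 3.1 also applies to the stationary network, since it is uniform in the initial condition.

**Remark 4.5 (The chaotic regime).** The criterion of [MSS] for chaos is $\mathbb Ef'(\sqrt{v_*}Z)^2>1$. For $\varphi=\tanh$ and fixed $\gamma$, this quantity tends to infinity with $\sigma$. Theorem 4.1 holds on both sides of that threshold. The contraction (4.9) is a statement about laws, and does not require two trajectories with the same noise to approach each other.

**Remark 4.6 (Restarting the network).** The proof of Lemma 4.2 gives a form of the restart that was missing in [FST]. At a large time, and over any fixed horizon, the network can be coupled within small normalized distance to a network whose weights are independent of its Gaussian starting state.

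**Remark 4.7 (Limits of the result).** Our constants are not explicit. The resampling arguments use the Gaussian law of the weights, and discrete time is what makes the mean field variance a scalar recursion. We do not prove the corresponding statements for non-Gaussian weights or in continuous time.
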